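\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\OCO}{\mathsf{OCO}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Rcal}{\mathcal{R}}

\title{A Probability-Free Proof of the Regret Bound\\ for Master Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Master Gradient Descent, due to Masoudian et al., combines $K$ online optimizers and comes within a factor $\mathcal{O}(\sqrt{\ln K})$ of the regret bound of each of them. The substantial step in its analysis is a lower bound on the regret of an arbitrary optimizer, usually obtained from random costs and either the central limit theorem or Khintchine's inequality. We replace this step by an explicit adversary whose analysis consists of expanding one square and completing another. The resulting proof of the whole theorem takes about a page and uses no probability and no outside result. It gives an absolute constant for every norm, domain and dimension. The printed theorem needs a sign correction and a condition on the learning rate, and we show by examples that it is false without them.
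\end{abstract}

\section{Introduction}

Online Convex Optimization (OCO) offers many algorithms for the same task. Which one has the best guarantee depends on geometric information that the user may not have.

\paragraph{OCO Setting} A learner picks points $x_1,\dots,x_T$ in a compact convex set $\Dcal\subseteq\mathbb{R}^d$. A convex cost $f_t$ is revealed after $x_t$ has been picked. The learner is judged by its regret
\[
\Rcal_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\Dcal}\sum_{t=1}^T f_t(x).
\]

Masoudian, Arabzadeh, Jafari Siavoshani, Jalali and Amouzad \cite{source} run $K$ optimizers side by side and average their predictions with an expert advice algorithm. Their main theorem, in Section~3.3 of \cite{source}, compares this method, Master Gradient Descent (MGD), with each of the $K$ optimizers. Its proof has two parts. A short standard computation bounds the price of averaging. A lower bound, their Main Lemma, then shows that no optimizer can guarantee a regret much smaller than this price.

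Our contribution is a simpler argument for the second part. The first part is not new, and we prove it in full so that nothing is left to a citation.

\subsection{Related Works}

Running a master over linearized or other surrogate costs is a standard device; see, for example, MetaGrad \cite{metagrad}. The weights of MGD are those of Squint \cite{squint} with a single learning rate. We use the potential argument of \cite[Lemma~1]{squint}, which rests on \cite[Lemma~2.4]{cbl}. The difficulty of tuning such second-order bounds is discussed in \cite{gaillard,squint}, and an impossibility result for a different second-order bound appears in \cite{marinov}.

For the lower bound, \cite{source} draws random coordinate vectors and applies a Gaussian approximation, which leaves a dimension-dependent constant. The simplest general proof that we know is that of Orabona and P\'al \cite{scalefree}, also given in \cite[Section~5.1]{orabona} and still used in recent work \cite{qiao}. It attaches random signs to one linear cost, reduces the expected regret to the mean absolute value of a random walk, and invokes Khintchine's inequality. Proving the last estimate takes a further argument, through higher moments or binomial coefficients. Our proof needs no estimate of this kind. Abernethy et al.\ \cite{abernethy} give a deterministic adversary, but it works on Euclidean balls of dimension at least three.

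The ingredients of our adversary have precedents. The closest is the exact regret identity for constant-step gradient descent against a quadratic benchmark \cite[Section~4.1]{mcmahan}; see also \cite{streeter}. Choosing each outcome to push a potential in one direction is the method of conditional expectations, developed for games in \cite{miyabe}. Pathwise substitutes for moment inequalities appear in \cite{bdg}, and stopped random walks give regret lower bounds in \cite{harvey}. We have not found the stopped deterministic adversary below in the literature.

\section{Preliminaries}

This section fixes the notation, recalls the claim to be proved, and states the expert advice bound.

\subsection{Notation}

Throughout, $T\ge1$ and $K\ge2$. We write $\nabla_t=\nabla f_t(x_t)$ and call $\widehat f_t(x)=\inner{\nabla_t}{x}$ the surrogate cost. As in the analysis of \cite{source},
\[
F=\sup_{t\le T,\ x\in\Dcal}|\widehat f_t(x)|
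\]
is the tight bound on the surrogates, and we ignore the trivial case $F=0$. One may instead take the supremum over all gradients of all admissible costs, so that $F$ is known in advance. The proof is the same.

\subsection{Problem Statement}

We are given Gradient-Based optimizers $\OCO_1,\dots,\OCO_K$. This means that the prediction $x_t^i\in\Dcal$ of $\OCO_i$ is a function of the gradients it has received so far. Let $\Rcal_T^{\OCO_i}$ be its regret on the surrogates, and let $\Bcal_T^{\OCO_i}$ be its worst-case regret bound. With $V_T(i)$ as defined below, the guarantee claimed for MGD in \cite{source} is
\begin{equation}\label{eq:claim}
\Rcal_T\le 4F\sqrt{V_T(i)\ln K}+\Rcal_T^{\OCO_i}
=\mathcal{O}\bigl(\sqrt{\ln K}\,\Bcal_T^{\OCO_i}\bigr).
\end{equation}

\subsection{Expert Advice}

Given probability vectors $p_t$ and loss vectors $\ell_t\in[0,1]^K$, put
\[
r_t(i)=\inner{p_t}{\ell_t}-\ell_t(i),\qquad
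R_t(i)=\sum_{s\le t}r_s(i),\qquad
V_t(i)=\sum_{s\le t}r_s(i)^2 .
\]
Then $|r_t(i)|\le1$ and $\inner{p_t}{r_t}=0$. Squint with learning rate $\eta$ and uniform prior uses
\begin{equation}\label{eq:weights}
p_t(i)\propto\exp\bigl(\eta R_{t-1}(i)-\eta^2V_{t-1}(i)\bigr).
\end{equation}

\begin{theorem}[\cite{squint}]\label{thm:squint}
If $0<\eta\le\frac12$, the weights \eqref{eq:weights} give $R_T(i)\le\frac{\ln K}{\eta}+\eta V_T(i)$ for every $i$.
\end{theorem}

\section{Proposed Methods}

We state the assumptions, the two steps of the argument, and the theorem. All proofs, including that of Theorem~\ref{thm:squint}, are in Appendix~\ref{app:analysis}.

\subsection{Assumptions}\label{sec:assumptions}

Fix an optimizer $\OCO_i$. We use the assumptions of \cite{source}, where the norm and the constant $L$ may depend on $i$.
(1) The costs are $L$-Lipschitz on $\Dcal$ in some norm.
(2) The origin lies in $\Dcal$.
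(3) The regret of $\OCO_i$ is at most $\Bcal_T^{\OCO_i}$ on every sequence of $T$ convex $L$-Lipschitz costs on $\Dcal$. We do not need this bound to be tight.

The surrogates are also $L$-Lipschitz on $\Dcal$, because $\inner{\nabla_t}{u-v}$ is the limit of $[f_t(x_t+s(u-x_t))-f_t(x_t+s(v-x_t))]/s$ as $s\downarrow0$. For nonsmooth costs we take, as usual, subgradients of dual norm at most $L$.

\subsection{Master OCO Framework}

The master plays $x_t=\sum_j p_t(j)x_t^j$, hands $\widehat f_t$ to every optimizer, and charges the $j$-th one the loss $\ell_t(j)=\frac12+\widehat f_t(x_t^j)/(2F)\in[0,1]$.

\begin{proposition}[\cite{source}]\label{prop:split}
For any weights $p_t$ and any $i$, we have $\Rcal_T\le 2F R_T(i)+\Rcal_T^{\OCO_i}$.
\end{proposition}

To compare the first term with $\Bcal_T^{\OCO_i}$, we use the following lemma. It mentions no norm, so it applies directly to the gradients that define $F$.

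\begin{lemma}[Main Lemma]\label{lem:main}
Let $\Acal$ be a deterministic online algorithm on $\Dcal$, let $g\in\mathbb{R}^d$, and let $u,v\in\Dcal$. There are $\sigma_1,\dots,\sigma_T\in\{-1,0,1\}$ such that the regret of $\Acal$ on the costs $x\mapsto\sigma_t\inner{g}{x}$ is at least
\[
\tfrac14\,|\inner{g}{u-v}|\,\sqrt T .
\]
\end{lemma}

The adversary picks each sign so that $\Acal$ loses at least as much as unprojected gradient descent started midway between $u$ and $v$. It stops before gradient descent can leave the segment between them. Up to that moment the regret of gradient descent can be computed exactly, and it is large enough.

\subsection{Master Gradient Descent}

MGD is the framework above with the weights \eqref{eq:weights}.

\begin{algorithm}[h]
\caption{Master Gradient Descent \cite{source}}
\begin{algorithmic}
\STATE \textbf{Input:} rate $\eta>0$ and optimizers $\OCO_1,\dots,\OCO_K$
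\FOR{$t=1,\dots,T$}
\STATE Form $p_t$ by \eqref{eq:weights} and play $x_t=\sum_j p_t(j)x_t^j$
\STATE Receive $\nabla_t$ and send it to every optimizer
\STATE Update $R_t$ and $V_t$ using $\ell_t(j)=\frac12+\inner{\nabla_t}{x_t^j}/(2F)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\OCO_i$ be any of the optimizers, under the assumptions of Section~\ref{sec:assumptions}. For every $0<\eta\le\frac12$, MGD satisfies
\begin{equation}\label{eq:eta}
\Rcal_T\le 2F\Bigl(\frac{\ln K}{\eta}+\eta V_T(i)\Bigr)+\Rcal_T^{\OCO_i}.
\end{equation}
In particular, when this rate is tuned to $\eta=\sqrt{\ln K/V_T(i)}$,
\begin{equation}\label{eq:tuned}
\Rcal_T\le 4F\sqrt{V_T(i)\ln K}+\Rcal_T^{\OCO_i}
\le\bigl(1+16\sqrt{\ln K}\bigr)\Bcal_T^{\OCO_i}.
\end{equation}
The second inequality in \eqref{eq:tuned} holds for every rate. Moreover, for every $T\ge1$, the rate $\eta=\sqrt{\ln K/T}$ gives \eqref{eq:tuned} with $T$ in place of $V_T(i)$, for all $i$ at once.
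\end{theorem}

\begin{remark}\label{rem:reading}
Theorem~\ref{thm:main} is the claim \eqref{eq:claim} with two points put right. First, \cite{source} prints the exponent of \eqref{eq:weights} with the opposite sign; we use the sign of Squint, which is the algorithm it names. Second, \cite{source} leaves $\eta$ unspecified. Its proof uses $\frac{\ln K}{\eta}+\eta V_T(i)\le2\sqrt{V_T(i)\ln K}$, which holds only at the tuned rate, and it uses the bound of \cite{squint}, which assumes $\eta\le\frac12$. Appendix~\ref{app:examples} shows that \eqref{eq:claim} fails with the printed sign, and also fails if either condition on $\eta$ is dropped. Tuning to $V_T(i)$ is a condition in hindsight, whereas the last assertion of the theorem needs no hindsight.
\end{remark}

\begin{remark}
Take $u,v$ at distance $D$ and $g$ of dual norm $L$ with $\inner{g}{u-v}=LD$. Lemma~\ref{lem:main} then gives the lower bound $LD\sqrt T/4$, which is the Main Lemma of \cite{source} with an absolute constant. For a randomized algorithm, apply the lemma to its mean prediction. Since the costs are linear, the same bound follows for the expected regret.
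\end{remark}

\section{Discussion and Future Work}

The comparison between MGD and its optimizers comes down to the inequality $F\sqrt T\le4\Bcal_T^{\OCO_i}$, which we obtain by elementary algebra. The same inequality can replace the lower bound in the analysis of the bandit variant in \cite{source}, where it gives $8F\sqrt{TK}+\Bcal_T^{\OCO_i}\le(1+32\sqrt K)\Bcal_T^{\OCO_i}$. The sharp Khintchine inequality yields $1/\sqrt8$ in place of our $1/4$ \cite{scalefree}. This makes no difference to \eqref{eq:claim}, but it would be interesting to reach that constant with an equally short deterministic argument.

\begin{thebibliography}{99}

\bibitem{abernethy} J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.

\bibitem{bdg} M.~Beiglb\"ock and P.~Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 21(1):360--373, 2015.

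\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{gaillard} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem{harvey} N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa. Optimal anytime regret with two experts. \emph{Mathematical Statistics and Learning}, 6:87--142, 2023.

\bibitem{squint} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem{marinov} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem{source} S.~Masoudian, A.~Arabzadeh, M.~Jafari Siavoshani, M.~Jalali, and A.~Amouzad. Adaptive online learning for gradient-based optimizers. arXiv:1906.00290, 2019.

\bibitem{mcmahan} H.~B. McMahan. Minimax optimal algorithms for unconstrained linear optimization. arXiv:1302.2176, 2013.

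\bibitem{miyabe} K.~Miyabe and A.~Takemura. Derandomization in game-theoretic probability. arXiv:1402.5513, 2014.

\bibitem{orabona} F.~Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.

\bibitem{scalefree} F.~Orabona and D.~P\'al. Scale-free online learning. arXiv:1601.01974, 2016.

\bibitem{qiao} M.~Qiao and K.~Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

\bibitem{streeter} M.~Streeter and H.~B. McMahan. No-regret algorithms for unconstrained online convex optimization. arXiv:1211.2260, 2012.

\bibitem{metagrad} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section{Analysis}\label{app:analysis}

\subsection{Proof of Theorem~\ref{thm:squint}}
\begin{proof}
The function $\ln(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. Hence $e^{x-x^2}\le1+x$ for $x\ge-\frac12$. So $W_t=\sum_j e^{\eta R_t(j)-\eta^2V_t(j)}$ satisfies
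\[
\frac{W_t}{W_{t-1}}=\sum_j p_t(j)\,e^{\eta r_t(j)-\eta^2r_t(j)^2}\le1+\eta\inner{p_t}{r_t}=1 .
\]
Therefore $\eta R_T(i)-\eta^2V_T(i)\le\ln W_T\le\ln W_0=\ln K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}
\begin{proof}
For $x\in\Dcal$, convexity gives
\[
f_t(x_t)-f_t(x)\le\inner{\nabla_t}{x_t-x}=2Fr_t(i)+\widehat f_t(x_t^i)-\widehat f_t(x).
\]
Sum over $t$ and maximize over $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
\begin{proof}
Put $n=\sqrt T$ and $h=\frac12|\inner{g}{u-v}|$. If $h=0$, take all $\sigma_t=0$. Otherwise let $y_t$ be the prediction of $\Acal$, which is determined by $\sigma_1,\dots,\sigma_{t-1}$, and set
\[
z_t=\frac1h\Bigl\langle g,\,y_t-\frac{u+v}2\Bigr\rangle,\qquad
S_t=\sum_{s\le t}\sigma_s,\qquad
A_t=\sum_{s\le t}\sigma_sz_s .
\]
On this scale $u$ and $v$ lie at $\pm1$, so the regret against the better of them is $h(A_T+|S_T|)$.

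As long as $|S_{t-1}|\le n-1$, let $\sigma_t$ be the sign of $S_{t-1}+nz_t$, with $+1$ in case of a tie. Afterwards let $\sigma_t=0$. Let $m\ge1$ be the number of nonzero signs. Each of them increases $S_t^2+2nA_t$ by
\[
1+2\sigma_t(S_{t-1}+nz_t)\ge1 .
\]
Thus $2nA_T\ge m-S_T^2$, and completing the square gives
\[
2n\bigl(A_T+|S_T|\bigr)\ \ge\ T+m-\bigl(n-|S_T|\bigr)^2\ \ge\ T .
\]
The last step holds because $0\le n-|S_T|\le n$, and either $m=T=n^2$, or we stopped early and $n-|S_T|<1\le m$. So the regret is at least $h\sqrt T/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Proposition~\ref{prop:split} and Theorem~\ref{thm:squint} give \eqref{eq:eta}. Substituting the tuned rate gives the first inequality of \eqref{eq:tuned}.

Fix a round $s$ and a point $x\in\Dcal$. Apply Lemma~\ref{lem:main} to a fresh run of $\OCO_i$ with $g=\nabla_s$, $u=x$ and $v=0$. The costs $0$ and $\pm\widehat f_s$ are $L$-Lipschitz, so $\frac14|\widehat f_s(x)|\sqrt T\le\Bcal_T^{\OCO_i}$. Taking the supremum gives $F\sqrt T\le4\Bcal_T^{\OCO_i}$. Since also $\Rcal_T^{\OCO_i}\le\Bcal_T^{\OCO_i}$, for every rate we have
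\begin{equation}\label{eq:compare}
4F\sqrt{T\ln K}+\Rcal_T^{\OCO_i}\le\bigl(1+16\sqrt{\ln K}\bigr)\Bcal_T^{\OCO_i}.
\end{equation}
As $V_T(i)\le T$, this proves the second inequality of \eqref{eq:tuned}.

Finally let $\eta=\sqrt{\ln K/T}$. Then $R_T(i)\le2\sqrt{T\ln K}$: this follows from Theorem~\ref{thm:squint} if $T\ge4\ln K$, and from $R_T(i)\le T$ otherwise. Proposition~\ref{prop:split} and \eqref{eq:compare} give the last assertion.
\end{proof}

\section{Examples}\label{app:examples}

This appendix justifies Remark~\ref{rem:reading} and is not used in the proof above.

Let $\Dcal$ be the unit $\ell_1$-ball of $\mathbb{R}^{K+1}$, and let $\OCO_j$ always play the basis vector $e_j$. For any $\ell_t\in[0,1]^K$, the linear cost with gradient $(2\ell_t-\mathbf 1,\,1)$ gives $F=1$ and produces the losses $\ell_t$. Here $\Rcal_T-\Rcal_T^{\OCO_i}=2R_T(i)$, so the inequality in \eqref{eq:claim} is equivalent to
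\begin{equation}\label{eq:literal}
R_T(i)\le2\sqrt{V_T(i)\ln K}.
\end{equation}
Any $r_t\in[-\frac12,\frac12]^K$ with $\inner{p_t}{r_t}=0$ is realized by $\ell_t=\frac12\mathbf 1-r_t$.

\subsection{The Sign of the Exponent}

Let $K=2$, $\eta\le1$ and $\ell_t=(0,1)$. With the exponent of \eqref{eq:weights} negated, each round adds $\eta+\eta^2(p_t(1)-p_t(2))\ge0$ to $\ln(p_t(2)/p_t(1))$. Hence $r_t(1)=p_t(2)\ge\frac12$ in every round, and \eqref{eq:literal} fails for large $T$.

\subsection{The Learning Rate}

Use the weights \eqref{eq:weights} with $K=2$, $T=3$ and $r_t=(\varepsilon,\,-\varepsilon p_t(1)/p_t(2))$. The weights are positive continuous functions of $\eta\varepsilon$ alone. So these vectors are realizable for small $\varepsilon>0$, whether we hold $\eta$ or $\eta\varepsilon$ fixed. We get $R_3(1)=3\varepsilon$ and $V_3(1)=3\varepsilon^2$, which violates \eqref{eq:literal} because $3>4\ln2$.

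Holding $\eta$ fixed shows that no fixed rate gives \eqref{eq:literal} on all sequences. Holding $\eta\varepsilon=\sqrt{(\ln2)/3}$ makes $\eta$ exactly the tuned rate, and shows that an upper bound on $\eta$ is needed as well.

\subsection{Other Weights}

Changing the weights cannot remove the need for tuning.

\begin{proposition}
Let $K\ge11$ and $T=K2^{K-2}$. For every rule that computes $p_t$ from past losses, there are losses and an index $i$ for which \eqref{eq:literal} fails.
\end{proposition}

\begin{proof}
Fix a large $M>1$. Give each expert $j$ a stake $a_j=M^{-T}/2$ and a streak $k_j=0$. While all streaks are at most $K-2$, two experts have equal streaks. Name them $i,j$ so that $p_t(i)a_i\le p_t(j)a_j$. Set $r_t(i)=a_i$, set the coordinates other than $i,j$ to zero, and choose $r_t(j)\in[-a_j,0]$ so that $\inner{p_t}{r_t}=0$. Then add one to $k_i$, reset $k_j$ to zero, and multiply $a_j$ by $M$.

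Each round adds one to $\sum_j2^{k_j}$. So within $T$ rounds some streak $k_i$ reaches $K-1$, and no stake exceeds $\frac12$. Play $r_t=0$ from then on. If $a$ is the final stake of this expert, then $K-1$ of the numbers $r_t(i)$ equal $a$, and the others are at most $a/M$ in absolute value. Hence, for large $M$,
\[
\frac{R_T(i)}{\sqrt{V_T(i)}}\ge\frac{K-1-T/M}{\sqrt{K-1+T/M^2}} .
\]
As $M\to\infty$ the right side tends to $\sqrt{K-1}$, which exceeds $2\sqrt{\ln K}$ for $K\ge11$.
\end{proof}

\end{document}
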